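# Near-Optimal Efficient Private Learning via Replace-One Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We give differentially private learners that use public unlabeled data, run in polynomial time given an empirical risk minimization (ERM) oracle, and need a nearly optimal number of private examples. For a class of VC dimension $V$, our realizable learner uses $\tilde O(V/(\epsilon\alpha))$ private examples and $\tilde O(V/\alpha)$ public points. The private bound is optimal up to logarithmic factors. It improves the $\tilde O(V^{3/2}/(\epsilon\alpha^{3/2}))$ bound of Bassily, Thakkar and Thakurta and the later $\tilde O(V^{3/2}/(\epsilon\alpha))$ bound of Liu, Zhu, Chaudhuri and Wang. The same private sample suffices to answer an unbounded online stream of i.i.d. classification queries.

In the agnostic case we reach excess error $\alpha$ with $\tilde O(V/(\epsilon\alpha^2))$ private examples and polynomially many public points. For constant $\epsilon$ this matches the non-private sample complexity up to logarithmic factors. Both learners rest on a polynomial-time procedure that privately releases a vector-valued statistic whenever that statistic is stable with high probability on i.i.d. data.

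## 1 Introduction

We consider a learner that holds a *private* labeled sample and may also consult *public unlabeled* points from the same distribution. It must either label these points as they arrive or publish an accurate classifier from a class $\mathcal H$ of VC dimension $V$. With unlimited computation, one builds a cover of $\mathcal H$ from the public points and selects from it with the exponential mechanism [BNS16, ABM19]. The cover, however, has size exponential in $V$.

Bassily, Thakkar and Thakurta [BTT18] proved the first guarantees for an efficient alternative. Following [PAE+17], they train non-private *teachers* on disjoint subsamples, label the public points by a private vote, and fit a classifier to those labels. Each teacher needs about $V$ examples, and about $\sqrt V$ teachers are needed to pay for the contested votes. The resulting factor $V^{3/2}$ persists in later refinements [NB20, LZCW21]. Block et al. [BBD+24] obtained efficient learners with vanishing excess error, at the price of large powers of $1/\alpha$. They asked whether an oracle-efficient learner can have optimal sample complexity. We show that the private sample complexity can be optimal up to logarithmic factors, for all $\epsilon\le1$ in the realizable case and for constant $\epsilon$ in the agnostic case.

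**Algorithmic idea:** A vote must allow for one example changing every prediction of one teacher. We build teachers whose *entire vector* of outputs moves only a polylogarithmic Euclidean distance when an example is resampled. The private sample then needs to exceed the sample of one teacher by only a polylogarithmic factor.

**Our Techniques:** Our teachers are stable only on random data, whereas privacy must hold on all data. We therefore search for unstable pairs of overlapping subsamples, privately test that a few records account for all such pairs, and average the teachers that avoid these records. For online queries, the teacher takes a short sequence of proximal steps over the convex hull of $\mathcal H$. For agnostic learning, it computes a maximum-entropy weighting of the public points. Each private release of such a weighting halves the mass that remains to be explained.

### 1.1 Our Contributions

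Below, $\gamma$ is the least error of a hypothesis in $\mathcal H$, and $\tilde O$ hides powers of $\log(V/(\alpha\beta\delta))$.

**A private framework for stable teachers.** Section 3 gives an online algorithm that releases every coordinate of an averaged teacher. It is private for any bounded teacher. Stability is needed only for utility.

**Efficient private learning and online queries.** Our first application improves both parts of the learning theorem of [BTT18].

**Informal Theorem 1.1** (Corresponding to Theorems 4.4 and 4.5). *There is an oracle-efficient $(\epsilon,\delta)$-private learner that uses $\tilde O(V/(\epsilon\alpha))$ private examples and $\tilde O(V/\alpha)$ public points, and has error $O(\gamma+\alpha)$ with probability $1-\beta$. With the same private sample size and no advance public data, one can answer an unbounded stream of i.i.d. queries, making $O((\gamma+\alpha)t)+\tilde O(1)$ mistakes on the first $t$ queries, for every $t$.*

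**Agnostic learning at the non-private rate.** Our second application removes the constant in front of $\gamma$.

**Informal Theorem 1.2** (Corresponding to Theorem 5.5). *There is an oracle-efficient $(\epsilon,\delta)$-private learner that uses $\tilde O(V/(\epsilon\alpha^2))$ private examples and $\tilde O(V^{5/2}/\alpha^5)$ public points, and has error at most $\gamma+\alpha$ with probability $1-\beta$.*

Both learners output a member of $\mathcal H$. The logarithmic factors are large and have not been optimized. Two gaps remain in Theorem 1.2: inefficient learners need only $\tilde O(V/\alpha)$ public points, and their private bound $\tilde O(V/\alpha^2+V/(\epsilon\alpha))$ is better for small $\epsilon$ [ABM19].

### 1.2 Comparison with Relevant Prior Work

**Efficient learning with public data:** The table omits logarithmic factors.

| Guarantee | Work | Private examples | Public points |
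|---|---|---|---|
| $\alpha$, realizable | [BTT18] | $V^{3/2}/(\epsilon\alpha^{3/2})$ | $V/\alpha^2$ |
| $\alpha$, realizable | [LZCW21] | $V^{3/2}/(\epsilon\alpha)$ | $V/\alpha$ |
| $O(\gamma+\alpha)$ | [BTT18] | $V^{3/2}/(\epsilon\alpha^{5/2})$ | $V/\alpha^2$ |
| $O(\gamma+\alpha)$, including realizable | **Theorem 4.5** | $V/(\epsilon\alpha)$ | $V/\alpha$ |
| $\gamma+\alpha$ | [BBD+24] | $V/(\epsilon^3\alpha^{14})$ | polynomial |
| $\gamma+\alpha$, convex classes | [BBD+24] | $V/(\epsilon\alpha^5)$ | polynomial |
| $\gamma+\alpha$ | **Theorem 5.5** | $V/(\epsilon\alpha^2)$ | $V^{5/2}/\alpha^5$ |

Block et al. also give a classification algorithm whose bound is quadratic in $V$. They treat regression, distribution shift and pure privacy, which we do not. We take from them the idea of obtaining stability from a quadratic regularizer on unlabeled points.

**Private prediction:** For arbitrarily many i.i.d. queries and constant $\epsilon$, Nandi and Bassily [NB20] use $\tilde O(V/\alpha^2+V^{3/2}/\alpha)$ examples. Their algorithm is inefficient but attains average error $\gamma+\alpha$. Yan [Yan26] studies adversarial streams and raises the prospect of replacing $V^{3/2}$ by $\tilde O(V)$ for i.i.d. streams. Theorem 4.4 does so, with accuracy measured by the number of mistakes as in [BTT18, NB20].

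**Black-box private estimation:** Section 3 is a form of propose-test-release [DL09]. Methods that inspect only subsets of the input appear in [KL23, LRSS25]. The closest is that of Steinke and Steinke [SS25], who privately test a hitting number of overlapping subsamples to estimate a scalar. Their method is not guaranteed to run in polynomial time, and [BLMS26] achieve polynomial time for monotone statistics. We test the *fractional* hitting number of unstable *pairs*, which lets us release vectors efficiently and online.

**Other borrowed tools:** We use the weight-doubling rule of online set cover [AAA+09], a reverse-martingale argument from [ACSZ23], and the sampling proof of margin bounds [SFBL98]. Entropic reweighting of public points appears in private query release [BCM+20, LVS+21]. Our encoding of the weights is a continuous variant of correlated sampling [Hol07].

## 2 Background and Preliminaries

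Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal H$ have VC dimension $V\ge1$. Write $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$, and let $h^*\in\mathcal H$ attain the least error $\gamma$. Private examples are i.i.d. from $\mathcal D$. Public points are independent draws from $\mathcal D$ whose labels are hidden and appear only in the analysis. We take $\alpha,\beta,\delta\in(0,1/2)$ and $\epsilon\in(0,1]$, and make the usual measurability assumptions.

**Definition 2.1** (Differential privacy; see [DR14]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ in one record. This must hold for every value of the public data. For an online algorithm it must hold for the transcript with any adaptive adversary.

**Definition 2.2** (Oracle efficiency). An ERM oracle takes points $x_i$ and real weights $a_i$, and deterministically returns some $h\in\mathcal H$ maximizing $\sum_i a_ih(x_i)$. An algorithm is *oracle-efficient* if it uses polynomially many oracle calls, hypothesis evaluations and real arithmetic operations.

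In Sections 4 and 5 we set
$$\ell=\lceil C_0\log(V/(\alpha\beta\delta))\rceil$$
for a sufficiently large absolute constant $C_0$. Constants in $O(\cdot)$ inside proofs do not depend on $C_0$. All sizes in our constructions are $(V\ell/\alpha)^{O(1)}$, so their logarithms are an arbitrarily small fraction of $\ell$. We call a probability *negligible* if it is at most $(V\ell/\alpha)^{O(1)}e^{-\Omega(\ell)}$. Such a probability is below $\min(\beta,\delta,1/\ell)$.

**Lemma 2.3** (Privacy tools [DR14, BBG18]).

1. *(Sparse vector.) Add $\mathrm{Lap}(4)$ noise to a threshold and independent $\mathrm{Lap}(8)$ noise to each of a sequence of values. Halt when a noisy value reaches the noisy threshold. If every value changes by at most $1$, the probability of each halting pattern changes by a factor of at most $e^{1/2}$.*
2. *(Subsampling.) Running a $(1,\delta)$-private algorithm on $n$ records drawn without replacement from $\lceil2n/\epsilon\rceil$ records is $(\epsilon,\delta)$-private.*

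**Lemma 2.4** (Chernoff bound). *Let $X_1,X_2,\ldots\in[0,1]$ be adapted, with conditional means $\mu_i$. With probability at least $1-e^{-s}$, we have $\sum_{i\le t}X_i\le2\sum_{i\le t}\mu_i+s$ for all $t$.*

This is Ville's inequality for the supermartingale $\exp\sum_{i\le t}(X_i-2\mu_i)$.

For a labeled sample $S$ and $f:\mathcal X\to[0,1]$, let $L_S(f)=\sum_{(x,y)\in S}|f(x)-y|$. This is affine in $f$.

**Lemma 2.5** (VC bounds; see [BBL05, BEHW89]). *There is an absolute constant $c\ge1$ such that, for a sample $S$ of $p\le e^\ell$ i.i.d. examples, each of the following holds with probability at least $1-e^{-\ell}$.*

1. *Every $h\in\mathcal H$ has $L_S(h)\le2p\,\mathrm{err}(h)+cV\ell$ and $p\,\mathrm{err}(h)\le2L_S(h)+cV\ell$.*
2. *Every $h\in\mathcal H$ has $|L_S(h)/p-\mathrm{err}(h)|\le c\sqrt{V\ell/p}$.*
3. *For a given family of subsets of $\mathcal X$ with at most $\Pi$ traces on any $2p$ points, every member that misses the sample has probability at most $c(\log\Pi+\ell)/p$.*

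**Lemma 2.6** (Frank–Wolfe [Jag13]). *Let $\Phi$ be concave with $L$-Lipschitz gradient on a polytope of diameter $d$. With $O(1+Ld^2/\iota)$ linear optimizations over the polytope, one can find a feasible $v$ such that $\langle\nabla\Phi(v),v'-v\rangle\le\iota$ for every feasible $v'$.*

## 3 Privately Releasing Stable Teachers

A *teacher* is a sequence of maps $W_t:\mathcal Z^k\to[0,1]^{N_t}$ for $t\in[T]$, where $\mathcal Z$ is the set of possible records. The map $W_t$ is revealed in round $t$. Write $W_{\le t}$ for the concatenation of the first $t$ maps, and let $N=\sum_tN_t\ge T$. We require $\|W_{\le T}(S)\|_2\le B$ for all $S$.

**Definition 3.1** ($(\Delta,\zeta)$-stability). Let $S$ consist of $k$ i.i.d. records, and let $S'$ be obtained by resampling one position. A possibly random teacher, independent of these records, is $(\Delta,\zeta)$-stable if for every position
$$\Pr\big[\|W_{\le T}(S)-W_{\le T}(S')\|_2>\Delta\big]\le\zeta .$$

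### 3.1 The Algorithm

Fix $B,\Delta\ge1$ and $\kappa\in(0,1)$. Let $\ell\ge C_1\log(2kNB\Delta/\kappa)$ be an integer, where $C_1$ is a sufficiently large absolute constant. Put
$$g=\lceil25\ell^5\Delta/\kappa\rceil,\qquad n=kg,\qquad K=\lceil24nB\ell^3\rceil,\qquad K'=\lceil625N\ell^3/\kappa^2\rceil .$$

Arrange the $n$ records of $D$ in $k$ rows of length $g$. A *transversal* $\xi$ consists of one index from each row, and determines a sample $D_\xi\in\mathcal Z^k$. For an index $i$, let $\xi^i$ be $\xi$ with its entry in the row of $i$ replaced by $i$. A *probe* is a pair $(\xi,i)$, and its *support* is $\xi\cup\{i\}$. The probe is *$t$-bad* if
$$\|W_{\le t}(D_\xi)-W_{\le t}(D_{\xi^i})\|_2>\Delta .$$

For weights $\theta$ on the indices, write $\theta(E)=\sum_{i\in E}\theta_i$. The fractional hitting number of a family $\mathcal E$ of index sets is the value of a linear program:
$$\mathrm{hit}(\mathcal E)=\min\{\|\theta\|_1:\ \theta\ge0,\ \theta(E)\ge1\text{ for all }E\in\mathcal E\}.$$

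> **Algorithm 1. $\mathcal A_{\sf rel}$: Private release of a stable teacher**
>
> Set $\mathcal E=\emptyset$, set $\theta_i=1/n$ for all $i$, and draw the threshold $\ell/2+\mathrm{Lap}(4)$. In round $t$, after receiving $W_t$:
>
> 1. Draw $K$ independent uniform probes. Add the supports of the $t$-bad ones to $\mathcal E$.
> 2. If $\mathrm{hit}(\mathcal E)+\mathrm{Lap}(8)$ reaches the threshold, halt.
> 3. While some $E\in\mathcal E$ has $\theta(E)<1$, double all weights in the first such $E$. Then set $R_t=\{i:\theta_i\ge1/\ell\}$.
> 4. Let $G_t$ be the average of $W_t(D_\xi)$ over $K'$ independent uniform transversals that avoid $R_t$. If none exists, let $G_t=0$.
> 5. Output $Z_t=G_t+\mathcal N(0,(\kappa^2/\ell)I)$.

Only weights below $1$ are ever doubled. Hence all weights stay below $2$, and there are at most $n\log_2(2n)$ doublings. The running time and the number of teacher evaluations are therefore polynomial on every input.

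### 3.2 Privacy and Utility Guarantees

**Theorem 3.2** (Privacy guarantee for $\mathcal A_{\sf rel}$). *Algorithm 1 is $(1,e^{-\ell/100})$-private, even when the maps $W_t$ are chosen adaptively.*

We prove this through two lemmas. Let $F_t(R)$ be the mean of $W_t(D_\xi)$ over all transversals that avoid $R$, and define $F_{\le t}(R)$ likewise.

**Lemma 3.3.** *As long as $\mathrm{hit}(\mathcal E)\le\ell$, fewer than $\ell^2$ doublings have occurred in total, $\|\theta\|_1\le\ell^2$, and $|R_t|\le\ell^3$.*

*Proof.* Let $\theta^*$ attain $\mathrm{hit}(\mathcal E)$. The quantity $\sum_i\theta^*_i\log_2(n\theta_i)$ starts at $0$, and a doubling on $E$ increases it by $\theta^*(E)\ge1$. It never exceeds $\ell\log_2(2n)\le\ell^2-1$. Also, $\|\theta\|_1$ starts at $1$, and each doubling adds less than $1$ to it. The bound on $|R_t|$ follows. ∎

**Lemma 3.4.** *Condition on everything before Step 1 of round $t$. With probability at least $1-e^{-\ell}$, either $\mathrm{hit}(\mathcal E)>\ell$ after Step 1, or the set $R_t$ defined by Step 3 satisfies*
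$$\|F_{\le t}(R_t)-F_{\le t}(R)\|_2\le\frac{4\Delta}{g}\,|R\setminus R_t|\qquad\text{for all }R\supseteq R_t\text{ with }|R|\le3\ell^3 .$$

*Proof.* Let $\eta=1/(8nB)$. Call a weight vector $\theta$ *deficient* if a uniform probe has probability more than $\eta$ of being $t$-bad with support of weight less than $1$.

Sets from earlier rounds already have weight at least $1$. So if $\mathrm{hit}(\mathcal E)\le\ell$, the final weights arise by doubling along a sequence of fewer than $\ell^2$ of the new probes. Fix such a sequence of positions in $[K]$, and condition on the probes at those positions. If the resulting weights are deficient, the other probes allow Step 3 to stop with probability at most $(1-\eta)^{K-\ell^2}$. A union bound over sequences gives a total of at most
$$(K+1)^{\ell^2}e^{-\eta(K-\ell^2)}\le e^{\ell^3-3\ell^3+\ell^2}\le e^{-\ell}.$$
We may thus assume that $\mathrm{hit}(\mathcal E)\le\ell$ and that the final $\theta$ is not deficient.

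For a uniform transversal, $\ell\,\theta(\xi\setminus R_t)$ is a sum of independent $[0,1]$ variables with total mean at most $\ell^3/g\le1/2$. If the support of a probe avoids $R_t$ and has weight at least $1$, this sum exceeds $\ell-1$. By Lemma 2.4 that has probability at most $e^{2-\ell}\le\eta$. Hence a uniform probe is $t$-bad and avoids $R_t$ with probability at most $2\eta$.

Now let $R^-\supseteq R_t$ and $R^+=R^-\cup\{i\}$, where $i\notin R^-$ and $|R^+|\le3\ell^3\le g/2$. Let $g_i\ge g/2$ be the number of indices outside $R^-$ in the row of $i$. Then
$$F_{\le t}(R^-)-F_{\le t}(R^+)=\frac1{g_i}\,\mathbb E\big[W_{\le t}(D_{\xi^i})-W_{\le t}(D_\xi)\ \big|\ \xi\cap R^+=\emptyset\big].$$
With probability at least $1/(2n)$, a uniform probe has second entry $i$ and a transversal that avoids $R^+$. Such probes avoid $R_t$, so the fraction of them that are $t$-bad is at most $4n\eta=1/(2B)$. The displayed vector therefore has norm at most $(2/g)(\Delta+1)\le4\Delta/g$. Adding the elements of $R\setminus R_t$ one at a time proves the lemma. ∎

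*Proof of Theorem 3.2.* Fix a deterministic adversary and datasets $D,D'$ that differ at index $i^*$. Add to the transcript the probes of Step 1 and the random seeds of Step 4. These are drawn afresh in each round, independently of the data.

Given this transcript, $\mathcal E$, $R_t$ and $G_t$ are deterministic functions of the dataset. We run the algorithm on $D$, and use primes for the same functions evaluated on $D'$. The families $\mathcal E$ and $\mathcal E'$ agree on sets that avoid $i^*$. Placing weight $1$ on $i^*$ shows that $|\mathrm{hit}(\mathcal E)-\mathrm{hit}(\mathcal E')|\le1$.

Outside an event of probability $(T+1)e^{-\ell/40}+2Te^{-\ell}+4Ne^{-2\ell}$, the following hold.

- All Laplace variables have magnitude below $\ell/5$. Thus both hitting numbers are at most $\ell$ in every round that produces an output.
- In these rounds, the bound of Lemma 3.4 holds for both datasets.
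- In these rounds, every coordinate of $G_t-F_t(R_t)$ and of $G'_t-F'_t(R'_t)$ has magnitude at most $\kappa/(25\ell\sqrt N)$, by Hoeffding's inequality.

For $R=R_t\cup R'_t\cup\{i^*\}$ we have $F_{\le t}(R)=F'_{\le t}(R)$. Lemmas 3.3 and 3.4 then give
$$\|F_{\le t}(R_t)-F'_{\le t}(R'_t)\|_2\le16\ell^3\Delta/g .$$
By Lemma 3.3, the output rounds split into at most $2\ell^2$ intervals on which $(R_t,R'_t)$ is constant. Applying the last bound at the end of each interval yields
$$\Big(\sum_t\|G_t-G'_t\|_2^2\Big)^{1/2}\le\frac{16\sqrt2\,\ell^4\Delta}{g}+\frac{2\kappa}{25\ell}\le\frac\kappa\ell. \tag{1}$$

The density of a transcript is the product of a data-independent factor, the probability of its halting pattern, and Gaussian densities. By Lemma 2.3, its log-likelihood ratio between $D$ and $D'$ is at most $\frac12+Y+\frac s2$, where
$$Y=\frac{\ell}{\kappa^2}\sum_t\langle G_t-G'_t,\,Z_t-G_t\rangle,\qquad s=\frac{\ell}{\kappa^2}\sum_t\|G_t-G'_t\|_2^2 .$$
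Inequality (1) says that $s\le1/\ell$. The Gaussian noise is fresh in each round, so $\mathbb E\,e^{\lambda Y-\lambda^2s/2}=1$ for every $\lambda$. Taking $\lambda=\ell/4$ gives $\Pr[Y>1/4,\ s\le1/\ell]\le e^{-\ell/32}$.

Adding the failure probabilities, the log-likelihood ratio exceeds $1$ with probability at most $e^{-\ell/100}$. This implies the theorem. ∎

**Theorem 3.5** (Utility guarantee for $\mathcal A_{\sf rel}$). *Suppose the records are i.i.d., and the teacher is $(\Delta,\zeta)$-stable and independent of the records and of the algorithm's coins. Let $\overline W_t=F_t(\emptyset)$. With probability at least $1-TK\zeta-e^{-\ell/100}$, Algorithm 1 never halts and $\|Z_t-\overline W_t\|_\infty\le2\kappa$ for all $t$.*

*Proof.* Each probe is bad with probability at most $\zeta$. Suppose none is. Then $\mathcal E$ and every $R_t$ are empty, and the algorithm can halt only if a Laplace variable has magnitude at least $\ell/5$. The sampling errors are bounded as in the previous proof. The Gaussian noise exceeds $\kappa$ in magnitude in some coordinate with probability at most $2Ne^{-\ell/2}$. ∎

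## 4 Private Binary Classification

### 4.1 A Stable Labeling Rule

Let $k=\lceil V\ell/\alpha\rceil$. The rule takes a labeled sample $S$ of size $k$ and a list $Q$ of at most $2k$ unlabeled points. Starting from $u^0=0$, it computes for $j=1,\dots,\ell$
$$f^j\in\arg\min_{f\in\mathrm{conv}(\mathcal H)}\Big\{L_S(f)+\tfrac1{16}\big\|f|_Q-u^{j-1}\big\|_2^2\Big\},\qquad u^j=f^j|_Q .$$
It returns $u(S,Q)=u^\ell$. Strict convexity makes each $u^j$ unique, so permuting $Q$ permutes the output in the same way.

The map $u^{j-1}\mapsto u^j$ is the proximal map of a convex function, and is therefore nonexpansive. Solving each step to objective accuracy $\iota$ thus gives total Euclidean error at most $4\ell\sqrt\iota$. Each step is a smooth problem over the polytope of values of $f$ on $S$ and $Q$, and linear optimization over this polytope is one oracle call. By Lemma 2.6, we can compute $u(S,Q)$ to within $1/k$ oracle-efficiently.

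**Lemma 4.1** (Accuracy). *Let $S$ and $Q$ be i.i.d., and let $y_Q$ be the hidden labels of $Q$. Put $A=4\gamma k+5cV\ell$. With probability at least $1-2e^{-\ell}$, we have $\|u(S,Q)-y_Q\|_1\le22A$.*

*Proof.* Apply Lemma 2.5(1) to both samples. It gives $L_S(h^*),L_Q(h^*)\le A$, and $L_Q(h)\le8L_S(h)+A$ for all $h\in\mathcal H$. The last inequality is affine in $h$, so it extends to $\mathrm{conv}(\mathcal H)$.

Let $d_j=\|u^j-h^*|_Q\|_1$. Comparing $f^j$ with $h^*$ in the objective gives $L_S(f^j)\le A+d_{j-1}/16$. Therefore
$$d_j\le L_Q(f^j)+A\le8L_S(f^j)+2A\le d_{j-1}/2+10A .$$
It follows that $d_\ell\le20A+2k\,2^{-\ell}\le21A$. Adding $L_Q(h^*)$ finishes the proof. ∎

**Lemma 4.2** (Stability). *Changing one example of $S$ and one entry of $Q$ moves the restriction of $u(S,Q)$ to the other entries by at most $5\ell$ in Euclidean norm.*

*Proof.* Let $q$ be the changed entry and $Q^-$ the rest of the list. On $\mathrm{conv}(\mathcal H)|_{Q^-}$ define the convex function
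$$\Psi_j(u)=\min\big\{L_S(f)+\tfrac1{16}(f(q)-u^{j-1}(q))^2:\ f\in\mathrm{conv}(\mathcal H),\ f|_{Q^-}=u\big\}.$$
Then $u^j|_{Q^-}$ minimizes $\Psi_j(u)+\frac1{16}\|u-z\|_2^2$ with center $z=u^{j-1}|_{Q^-}$. The function $\Psi'_j$ for the changed input has the same domain, and $|\Psi_j-\Psi'_j|\le17/16$.

Let $a,a'$ be the two minimizers for a common center. Adding the two strong-convexity inequalities gives $\frac18\|a-a'\|_2^2\le\frac{17}8$, so $\|a-a'\|_2<5$. The minimizer is nonexpansive in the center. Hence the distance between the two runs grows by at most $5$ per step. ∎

Online, we rerun the rule for each query and read only its last coordinate. The next lemma converts bounds on whole vectors into bounds on these coordinates.

**Lemma 4.3.** *Let $\omega_1,\dots,\omega_{p+t}$ be i.i.d. For $s\in[t]$, let $\phi_s=\phi_s(\omega_1,\dots,\omega_{p+s})\in[0,1]^{p+s}$ be permutation-equivariant, with last coordinate $X_s$. For any $a>0$, with probability at least $1-e^{-\ell}$, either $\|\phi_s\|_1>a$ for some $s$, or*
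$$\sum_{s\le t}X_s\le\frac{2at}{p+1}+\ell .$$

*Proof.* Replace $\phi_s$ by zero wherever its norm exceeds $a$. This preserves equivariance. Let $\mathcal G_s$ be generated by the multiset $\{\omega_1,\dots,\omega_{p+s}\}$ and the ordered list of later variables. Then $\mathcal G_t\subseteq\dots\subseteq\mathcal G_0$, and $X_s$ is $\mathcal G_{s-1}$-measurable. By exchangeability, $\mathbb E[X_s\mid\mathcal G_s]\le a/(p+s)$. Apply Lemma 2.4 to $X_t,\dots,X_1$. ∎

### 4.2 Privately Answering Classification Queries

> **Algorithm 2. $\mathcal A_{\sf quer}$: Online classification**
>
> 1. Pair the private examples into records, and ignore the second label of each record. Any $k$ records then give a labeled sample $S$ and an unlabeled list $Q_0$.
> 2. On query $x_t$ with $t\le k$, let $W_t$ map $k$ records to the last coordinate of the computed approximation to $u(S,(Q_0,x_1,\dots,x_t))$.
> 3. Pass $W_t$ to $\mathcal A_{\sf rel}$, run with $T=N=k$, $B=\sqrt k$, $\Delta=8\ell$ and $\kappa=1/8$. Answer $\hat y_t=\mathbf 1[Z_t>1/2]$, or $0$ if it has halted.
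> 4. After $k$ queries, let $\hat h\in\mathcal H$ minimize the error on $(x_t,\hat y_t)_{t\le k}$. Answer all later queries with $\hat h$.

**Theorem 4.4** (Private classification queries). *With the subsampling of Lemma 2.3, Algorithm 2 is oracle-efficient, uses $O(V\ell^7/(\epsilon\alpha))$ private examples, and is $(\epsilon,\delta)$-private against adaptive queries. For i.i.d. queries, the following hold with probability at least $1-\beta$:*

1. *$\mathrm{err}(\hat h)=O(\gamma+\alpha)$.*
2. *For every $t\ge1$, the first $t$ answers contain $O((\gamma+\alpha)t+\ell)$ mistakes.*

*Proof.* Before subsampling, the algorithm uses $2kg=O(V\ell^7/\alpha)$ examples. Privacy follows from Theorem 3.2, post-processing and Lemma 2.3.

We first check stability. Resample one record, and condition on both labeled samples and both versions of the changed unlabeled point. The other $k-1$ unlabeled points and the queries remain i.i.d. Let $\phi_s$ list the squared differences between the two exact outputs on these points at time $s$. By Lemma 4.2, $\|\phi_s\|_1\le25\ell^2$.

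Lemma 4.3, with $p=k-1$ and $t=k$, now bounds the squared distance between the two sequences of exact predictions by $51\ell^2$, except with probability $e^{-\ell}$. Numerical error adds at most $2$ to the distance. The teacher is therefore $(8\ell,e^{-\ell})$-stable. By Theorem 3.5, $|Z_t-\overline W_t|\le1/4$ for all $t\le k$, except with negligible probability.

Next fix a transversal $\xi$. Conditionally on its sample $S$, apply Lemma 4.3 to $Q_0$ and the queries, together with their hidden labels. Take $p=k$, $a=22A$, and $\phi_s$ the vector of absolute errors. By Lemma 4.1 and a union bound, except with negligible probability,
$$\sum_{s\le t}|W_s(D_\xi)-y_s|\le44At/k+\ell+1\qquad\text{for all }t\le k .$$
By Markov's inequality, at most a $1/k$ fraction of transversals violate this bound, again except with negligible probability. The bound then holds for $\overline W$ with an extra additive $1$. A mistake at time $s$ forces $|\overline W_s-y_s|\ge1/4$. Since $A/k=O(\gamma+\alpha)$, item 2 follows for $t\le k$.

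On the first $k$ queries, the number of true mistakes of $\hat h$ is at most that of $h^*$ plus twice the number of wrong answers $\hat y_t$. This total is $O((\gamma+\alpha)k)$, so Lemma 2.5(1) gives item 1. Later queries are independent of $\hat h$, and Lemma 2.4 extends item 2 to all $t$. ∎

### 4.3 Sample Complexity Bounds for Efficient Private Learning

**Theorem 4.5** (Efficient private PAC learning). *There is an oracle-efficient $(\epsilon,\delta)$-private learner that uses $O(V\ell^7/(\epsilon\alpha))$ private examples and $O(V\ell/\alpha)$ public points. With probability at least $1-\beta$, it outputs $\hat h\in\mathcal H$ with $\mathrm{err}(\hat h)\le O(\gamma)+\alpha$.*

*Proof.* Submit the public points to Algorithm 2, with $\alpha$ reduced by a constant factor, and output $\hat h$. ∎

As observed in [BTT18], when only labels are private one can create public points by discarding labels. So $\tilde O(V/(\epsilon\alpha))$ examples in total suffice for efficient label-private learning.

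**Optimality:** We recall the standard lower bound (cf. [DF18]). Let $V\ge2$, $\alpha,\beta\le1/8$ and $\delta\le\epsilon$. On a shattered set of size $V$, give mass $8\alpha/(V-1)$ to each of $V-1$ *light* points and the remaining mass to the last point. Label the set uniformly at random. Public points then carry no information about the labels.

Flipping one light label changes $8\alpha n/(V-1)$ examples in expectation. Each changed example moves the output by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. If $n<(V-1)/(48\epsilon\alpha)$, each light point is therefore misclassified with probability above $1/4$. The expected error on light points then exceeds $2\alpha$, whereas a PAC learner incurs at most $\alpha+8\alpha\beta\le2\alpha$. Hence $n=\Omega(V/(\epsilon\alpha))$, even for inefficient learners.

## 5 Private Agnostic Learning

To reach error $\gamma+\alpha$, we privately construct weights on the public points that estimate the error of every hypothesis at once. In this section, labels and hypotheses take values in $\{\pm1\}$. Set
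$$\tau=\frac{\alpha}{8\ell^2},\qquad k=\Big\lceil\frac{V\ell^6}{\tau^2}\Big\rceil,\qquad m=\lceil k^{5/2}\ell^{10}\rceil,\qquad\Gamma=2\ell^2,\qquad J=\lceil\log_2(4/\alpha)\rceil .$$

Let $P=(p_1,\dots,p_m)$ be the public sample, and write $\|v\|_P=\max_i|v(p_i)|$. Let $\mathcal K=\mathrm{conv}(\mathcal H\cup-\mathcal H)$. For a linear functional $\mu$, put $\|\mu\|_{\mathcal H}=\sup_{v\in\mathcal K}\mu(v)$.

Define $\mu_{\mathcal D}(v)=\mathbb E[yv(x)]$, so that $\mathrm{err}(h)=(1-\mu_{\mathcal D}(h))/2$. Let $\mu_S$ and $\mu_P$ be its empirical versions, the latter using the hidden labels. With $\Omega=[m]\times\{\pm1\}$, a vector $b\in\mathbb R^\Omega$ acts as the functional $b(v)=\sum_{(i,s)}b_{i,s}\,s\,v(p_i)$. In particular, $\mu_P$ is represented by a probability vector on $\Omega$.

### 5.1 The Algorithm

**Maximum-entropy weights.** For a function $v$, define
$$\psi(v)=\log\Big(\frac1{2m}\sum_{(i,s)\in\Omega}e^{s\,v(p_i)}\Big),\qquad b^v_{i,s}=\frac{e^{s\,v(p_i)-\psi(v)}}{2m}.$$
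The probability vector $b^v$ represents the gradient of $\psi$ at $v$. Direct calculation gives
$$\psi(v')-\psi(v)-b^v(v'-v)=\mathrm{KL}(b^v\|b^{v'}),\qquad b^v(v)\ge\psi(v)\ge\|v\|_P-\log(2m). \tag{2}$$

Let $\chi(t)=t$ for $t\le\Gamma$ and $\chi(t)=\Gamma+1-e^{\Gamma-t}$ for $t>\Gamma$. This function is concave, has a $1$-Lipschitz derivative, and satisfies $\chi(t)\le\min(t,\Gamma+1)$. Given current weights $w\in\mathbb R^\Omega$, a scale $\rho\in[\alpha/4,1]$ and a sample $S$ of size $k$, define
$$\Phi_S(v)=\frac1{2\rho}\Big(\frac1k\sum_{(x,y)\in S}\chi(yv(x))-w(v)\Big)-\psi(v),\qquad v\in(\rho/\tau)\mathcal K .$$

This is a smooth concave function of the values of $v$ on $k+m$ points. Linear optimization over its domain takes two oracle calls. Let $v_S$ be the point returned by Lemma 2.6 with $\iota=1/k$, and let $b_S=b^{v_S}$. Concavity of $\chi$ and (2) imply, for every feasible $v$,
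$$\mathrm{KL}(b_S\|b^v)\le\Phi_S(v_S)-\Phi_S(v)+1/k. \tag{3}$$

**A sparse encoding.** Let $M=\lceil\rho k\rceil$ and $N=2mM$, so that $\ell^2\le M\le\min(k,2\rho k)$. Draw $N$ independent uniform pairs $(\omega_r,U_r)\in\Omega\times[0,1]$. For a positive probability vector $b$ on $\Omega$ and $u\in\mathbb R^N$, define
$$\mathrm{enc}(b)_r=\Big(1-\frac{U_r}{b_{\omega_r}}\Big)_+,\qquad\mathrm{dec}(u)=\frac2M\sum_ru_r\mathbf e_{\omega_r},$$
where $\mathbf e_\omega$ is a standard basis vector. Integrating over $U_r$ gives $\mathbb E\,\mathrm{dec}(\mathrm{enc}(b))=b$, and also
$$\mathbb E\|\mathrm{enc}(b)-\mathrm{enc}(b')\|_1=\frac M2\|b-b'\|_1, \tag{4}$$
$$\mathbb E\|\mathrm{enc}(b)-\mathrm{enc}(b')\|_2^2=\frac M3\sum_\omega\frac{(b_\omega-b'_\omega)^2}{\max(b_\omega,b'_\omega)}\le\frac M3\big(\mathrm{KL}(b\|b')+\mathrm{KL}(b'\|b)\big). \tag{5}$$
The last step uses $\log(a/a')\ge1-a'/a$.

The support of $\mathrm{enc}(b)$ has expected size $M$. By Lemma 2.4, its size exceeds $3M$ with probability at most $e^{-M}$.

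> **Algorithm 3. $\mathcal A_{\sf agn}$: Private agnostic learner**
>
> Set $w=0$. For $j=0,\dots,J-1$, using fresh private examples and a fresh encoding:
>
> 1. Set $\rho=2^{-j}$. Let $W(S)$ be the Euclidean projection of $\mathrm{enc}(b_S)$ onto the ball of radius $B=\sqrt{3k}$ about the origin.
> 2. Run $\mathcal A_{\sf rel}$ on $W$ with $T=1$, $\Delta=3\ell$ and $\kappa=1/192$. Let $Z$ be its output, or $0$ if it halts.
> 3. Set $\widehat W=(Z-2\kappa)_+$ coordinatewise, and update $w\leftarrow w+2\rho\,\mathrm{dec}(\widehat W)$.
>
> Output $\hat h\in\arg\max_{h\in\mathcal H}w(h)$.

### 5.2 Analysis of One Phase

We first show that a function bounded on the public sample is rarely large on a fresh point.

**Lemma 5.1.** *With probability at least $1-2e^{-\ell}$, we have $\|\mu_P-\mu_{\mathcal D}\|_{\mathcal H}\le\tau/(2\ell^2)$, and every $v\in\tau^{-1}\mathcal K$ with $\|v\|_P\le\Gamma-2$ satisfies $\Pr_x[|v(x)|>\Gamma]\le k/m$.*

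*Proof.* The first claim follows from Lemma 2.5(2).

For the second, write $\tau v$ as a mixture of members of $\mathcal H\cup-\mathcal H$. Let $\tilde v$ be $\tau^{-1}$ times the average of $r=\lceil2\tau^{-2}\log(8m)\rceil$ independent draws from this mixture. By Hoeffding's inequality, $\Pr[|\tilde v(x)-v(x)|>1]\le1/(4m)$ for each $x$. By a union bound and Markov's inequality, some such $\tilde v$ is within $1$ of $v$ on all of $P$ and on at least half of the mass of $\{|v|>\Gamma\}$.

The set $\{|\tilde v|>\Gamma-1\}$ then misses $P$ and has probability at least $\frac12\Pr[|v|>\Gamma]$. By Sauer's lemma, sets of this form have at most $(2(2m+1)^V)^r$ traces on $2m$ points. Lemma 2.5(3) gives $\Pr[|v|>\Gamma]=O(V\ell^2/(\tau^2m))\le k/m$. ∎

From now on, fix $P$ and its hidden labels so that Lemma 5.1 holds. We maintain the following invariant at the start of phase $j$:
$$(\mathsf I_j)\qquad\text{some }z\in\mathbb R^\Omega\text{ has }\|z\|_1\le2^{-j}\text{ and }\|\mu_P-w-z\|_{\mathcal H}\le j\tau\ell .$$

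Fix a phase in which $(\mathsf I_j)$ holds, and write $\sigma=j\tau\ell\le\tau\ell^2$. Define
$$\nu=\frac{\mu_P-w}{2\rho},\qquad\Phi(v)=\nu(v)-\psi(v).$$
Let $v^*$ maximize $\Phi$ on $(\rho/\tau)\mathcal K$, and put $b^*=b^{v^*}$. The maximum exists because $\Phi$ depends only on $v|_P$, which ranges over a polytope.

**Lemma 5.2** (The ideal update). *We have $\|\mu_P-w-2\rho b^*\|_{\mathcal H}\le\sigma+2\tau\log(2m)$. Moreover, every feasible $v$ with $\Phi(v)\ge-1$ satisfies $\Pr_x[|v(x)|>\Gamma]\le k/m$.*

*Proof.* The invariant gives $\nu(v)\le\frac12\|v\|_P+\frac\sigma{2\tau}$ for every feasible $v$. By (2),
$$(\nu-b^v)(v)\le\Phi(v)\le\frac\sigma{2\tau}+\log(2m)-\frac12\|v\|_P. \tag{6}$$
First-order optimality of $v^*$ says that $(\rho/\tau)\|\nu-b^*\|_{\mathcal H}=(\nu-b^*)(v^*)$. Multiplying by $2\tau$ and applying (6) proves the first claim.

If $\Phi(v)\ge-1$, then (6) gives $\|v\|_P\le\ell^2+2\log(2m)+2\le\Gamma-2$. Lemma 5.1 now applies. ∎

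**Lemma 5.3** (Accuracy and stability of the teacher). *For i.i.d. $S$, we have $\mathbb E\|b_S-b^*\|_1\le3/\ell$. The teacher $W$ is $(3\ell,\zeta)$-stable with $\zeta=2k/m+3e^{-\ell}$.*

*Proof.* Call $S$ *typical* if $\|\mu_S-\mu_P\|_{\mathcal H}\le\tau/\ell^2$. By Lemmas 2.5(2) and 5.1, this fails with probability at most $e^{-\ell}$. For typical $S$, the inequality $\chi(t)\le t$ gives
$$\Phi_S(v)\le\Phi(v)+\frac1{2\ell^2}\qquad\text{for all feasible }v. \tag{7}$$
Taking $v=0$ in (3) shows that $\Phi_S(v_S)\ge-1/k$, and so $\Phi(v_S)\ge-1$. Also $\Phi(v^*)\ge\Phi(0)=0$. The tail bound of Lemma 5.2 therefore applies to $v^*$, and to $v_S$ whenever $S$ is typical.

*Accuracy.* Except with probability $e^{-\ell}+k^2/m$, the sample $S$ is typical and $|v^*|\le\Gamma$ on $S$. In that case $\chi$ acts as the identity in $\Phi_S(v^*)$, so $\Phi_S(v^*)\ge\Phi(v^*)-1/(2\ell^2)$. By (3) and (7),
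$$\mathrm{KL}(b_S\|b^*)\le\Phi(v_S)-\Phi(v^*)+\frac1{\ell^2}+\frac1k\le\frac2{\ell^2}.$$
Pinsker's inequality gives $\|b_S-b^*\|_1\le2/\ell$. The exceptional event adds at most $1/\ell$ to the expectation.

*Stability.* Let $S'$ replace $(x,y)\in S$ by a fresh example $(x',y')$. Write $v=v_S$ and $v'=v_{S'}$. Then $x'$ is independent of $v$, and $x$ is independent of $v'$. So $|v(x')|\le\Gamma$ and $|v'(x)|\le\Gamma$, except with probability $2k/m+2e^{-\ell}$. On this event, adding (3) for $S$ and for $S'$ gives
$$\begin{aligned}\mathrm{KL}(b_S\|b_{S'})+\mathrm{KL}(b_{S'}\|b_S)&\le\frac2k+\frac{\chi(yv(x))+\chi(y'v'(x'))-\chi(yv'(x))-\chi(y'v(x'))}{2\rho k}\\&\le\frac2k+\frac{4\Gamma+2}{2\rho k}\ \le\ \frac{2\Gamma+3}{\rho k}.\end{aligned}$$
Given such $S$ and $S'$, the squared distance between the two encodings is a sum of independent $[0,1]$ variables. By (5), its mean is at most $\frac23(2\Gamma+3)\le3\ell^2$. By Lemma 2.4, it exceeds $9\ell^2$ with probability at most $e^{-\ell}$. Projection onto a ball does not increase the distance. ∎

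**Lemma 5.4** (Halving). *If $(\mathsf I_j)$ holds before phase $j$, then $(\mathsf I_{j+1})$ holds after it with probability $1-O(1/\ell)$.*

*Proof.* Let $W^*=\mathrm{enc}(b^*)$. Each of the following four events fails with probability $O(1/\ell)$.

(a) *$\|Z-\overline W\|_\infty\le2\kappa$.* Here $g=O(\ell^6)$ and $K=O(k^{3/2}\ell^9)$, so the choice of $m$ gives $K\zeta=O(1/\ell)$. Apply Theorem 3.5 and Lemma 5.3.

(b) *$W^*$ has at most $3M$ nonzero coordinates.* This was shown after (5).

(c) *$\|\overline W-W^*\|_1\le M/16$.* Every transversal gives an i.i.d. sample, and the projection is active with probability at most $e^{-M}$. By convexity, (4) and Lemma 5.3,
$$\mathbb E\|\overline W-W^*\|_1\le\frac{3M}{2\ell}+Ne^{-M}\le\frac{2M}\ell .$$
Apply Markov's inequality.

(d) *$2\rho\|\mathrm{dec}(W^*)-b^*\|_{\mathcal H}\le\tau$.* The vector $\mathrm{dec}(W^*)$ is a sum of independent terms and has mean $b^*$. The class $\mathcal H$ has at most $(m+1)^V$ traces on $P$. Symmetrization and the sub-Gaussian maximal inequality give
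$$\mathbb E\|\mathrm{dec}(W^*)-b^*\|_{\mathcal H}\le\frac4M\sqrt{2\log(2(m+1)^V)}\ \mathbb E\|W^*\|_2=O\big(\sqrt{V\ell/M}\big).$$
After multiplication by $2\rho$, this is $O(\sqrt{V\ell/k})=O(\tau\ell^{-5/2})$. Apply Markov's inequality.

Assume all four events. By (a), $(\overline W-4\kappa)_+\le\widehat W\le\overline W$ coordinatewise. Outside the support of $W^*$, each coordinate of $\widehat W$ is therefore at least as close to $W^*$ as that of $\overline W$. On the support it is at most $4\kappa$ farther. By (b) and (c),
$$\|\widehat W-W^*\|_1\le M/16+12\kappa M=M/8 .$$
Put $z'=2\rho\,\mathrm{dec}(W^*-\widehat W)$, so that $\|z'\|_1\le2\rho\cdot\frac2M\cdot\frac M8=\rho/2$. For the updated weights $w'$, Lemma 5.2 and (d) give
$$\|\mu_P-w'-z'\|_{\mathcal H}=\|\mu_P-w-2\rho\,\mathrm{dec}(W^*)\|_{\mathcal H}\le\sigma+2\tau\log(2m)+\tau\le(j+1)\tau\ell .$$
This is $(\mathsf I_{j+1})$. ∎

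### 5.3 The Sample Complexity Bound

**Theorem 5.5** (Efficient private agnostic PAC learning). *There is an oracle-efficient $(\epsilon,\delta)$-private learner that uses $O(V\ell^{18}/(\epsilon\alpha^2))$ private examples and $\tilde O(V^{5/2}/\alpha^5)$ public points. With probability at least $1-\beta$, it outputs $\hat h\in\mathcal H$ with $\mathrm{err}(\hat h)\le\gamma+\alpha$.*

*Proof.* The invariant $(\mathsf I_0)$ holds with $z=\mu_P$. By Lemmas 5.1 and 5.4, $(\mathsf I_J)$ holds with probability $1-O(J/\ell)$, which is at least $1/2$ when $C_0$ is large. In that case
$$\|\mu_{\mathcal D}-w\|_{\mathcal H}\le\tau+2^{-J}+\tau\ell^2\le\alpha/2 .$$
Since $\hat h$ maximizes $w$, we get $\mu_{\mathcal D}(\hat h)\ge\mu_{\mathcal D}(h^*)-\alpha$. Equivalently, $\mathrm{err}(\hat h)\le\gamma+\alpha/2$.

Run Algorithm 3 independently $\ell$ times on fresh data. Select one of the outputs with the $(1,0)$-private exponential mechanism [MT07], scoring each by its number of mistakes on $O(\ell/\alpha^2)$ further private examples. Except with negligible probability, some candidate has error at most $\gamma+\alpha/2$, and the selected one makes at most $O(\ell)$ more mistakes than the best. Hoeffding's inequality then bounds its error by $\gamma+\alpha$.

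Each private example enters only one call to $\mathcal A_{\sf rel}$, or the final selection. All later steps depend on it only through the output of that call. The whole procedure is therefore $(1,\delta)$-private by Theorem 3.2. It uses $O(\ell Jkg)=O(V\ell^{18}/\alpha^2)$ private examples and $\ell m$ public points. It makes polynomially many teacher evaluations, each oracle-efficient by Lemma 2.6. Subsampling (Lemma 2.3) completes the proof. ∎
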